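# Optimal simulation budget for second-level global sensitivity analysis of input rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-level global sensitivity analysis (GSA2) measures how uncertainty on the input distributions of a simulator affects a sensitivity analysis. In the methodology of Meynaoui, Marrel and Laurent, one quantity of interest is the ranking of the $d$ inputs by their HSIC indices, and rankings are compared with the Mallows kernel. We determine how many runs this analysis needs, in the worst case, when $d$ is large. We assume that a fixed number (at least two) of input laws are uncertain and that the others are known and identical. The kernels are fixed, bounded and characteristic, the importance weights are bounded, and the indices are non-degenerate. Suppose that the square roots of the first-level indices are typically $\Delta/d$ apart, with $\Delta$ at most a small multiple of $d^{-1/2}$. With $n\le d^2/(\Delta^2\log d)$ runs, the minimax error on the second-level index is then of order $\min\{1,1/(\Delta\sqrt{n\log d})\}$. The lower bound holds for all sequential designs. It is attained by a single-loop estimator with random complex weights. The rankings themselves can only be estimated at the rate $\min\{1,1/(\Delta\sqrt n)\}$. For the widest spacing and a small fixed accuracy, the original estimator thus needs of order $d$ runs, and the best possible budget is of order $d/\log d$.

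## 1 Introduction

A sensitivity analysis of a numerical simulator often ends with a list of the inputs, sorted by influence. This list depends on the probability distributions assigned to the inputs, and these are seldom known exactly. It is then useful to find out which distributions are responsible for changes in the list, and to do so with few runs.

**Generalities on second-level analysis.** The Hilbert–Schmidt independence criterion (HSIC) [2] is a standard first-level sensitivity measure [3]. Meynaoui, Marrel and Laurent [1] place a prior on the input laws and define second-level indices as normalized HSIC measures between each law and the first-level results. Their single-loop algorithm reweights one sample to obtain the first-level results under every candidate law. Another approach to second-level indices is given in [6].

**Use of rankings as quantity of interest.** One option in [1] summarizes the first-level results by the ranking of the inputs, equipped with the Mallows kernel [4, 5]. It is argued there that convergence of the first-level indices entails convergence of the rankings, so that this option converges faster. With finitely many candidate laws and no ties, the rankings of a given simulator are indeed eventually exact. This leaves open how many runs are needed, and whether the rankings have to be estimated at all.

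**Optimal budget.** We answer both questions for large $d$, under the assumptions of Section 2. Let $\Delta/d$ be the typical gap between the square roots of the first-level indices. It is at most of order $d^{-3/2}$. For a small fixed accuracy, the worst-case budgets have the following orders.

| Task | Budget | For $\Delta\asymp d^{-1/2}$ |
|---|---|---|
| Rankings, best procedure | $\Delta^{-2}$ | $d$ |
| Second-level index, estimator of [1] | $\Delta^{-2}$ | $d$ |
| Second-level index, best procedure | $\Delta^{-2}/\log d$ | $d/\log d$ |

The budget of [1] can therefore be divided by a factor of order $\log d$, and by no more, even if each run is chosen in view of the previous ones. In the intermediate range, one can measure the influence of a law on rankings that cannot themselves be estimated.

**Related work.** The minimax rate for one HSIC measure is $n^{-1/2}$ [7, 8]. The effect of measurement noise on Kendall's coefficient is computed in [9], and small-noise bias corrections for rank correlations appear in [10]. We know of no minimax result for ranking-based second-level indices.

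Several of our tools are borrowed. Logarithmic gains from unbiased estimation of a smooth approximation go back to [11, 12], and to [13], which also uses a Poisson sample size. Complex noise was used to estimate analytic functions without bias in [14]. High-frequency perturbations are the classical route to lower bounds in deconvolution [15, 16]. The present problem adds three difficulties: the indices are norms of operators, their errors are neither Gaussian nor independent, and the lower bound must come from deterministic simulators queried sequentially.

Section 2 gives the framework and the rates. Section 3 describes the new estimator, and Section 4 the example behind the lower bounds. Proofs are in the appendices.

## 2 Statistical inference around HSIC rankings

### 2.1 Review of first- and second-level indices

Let $Y=\mathcal M(X_1,\dots,X_d)$, where $\mathcal M$ is measurable and the inputs are real, independent and have densities. The laws $\theta_1,\dots,\theta_q$ of the first $q\ge2$ inputs are uncertain. They are independent, and none is almost surely constant. Their joint prior is denoted $\Pi$. The other inputs share one known law. We write $f_\theta$ for the joint density of the inputs and assume the following.

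- **(H1)** The kernels $l_k$ on the inputs, $l$ on the output and $l_{\mathcal D}$ on the candidate laws of $X_1$ are fixed, measurable, bounded by 1 and characteristic, with separable RKHS. The known inputs share one kernel. The quantities $\mathrm{HSIC}_\theta(X_k,X_k)$ are bounded below by a positive constant.
- **(H2)** There is a product sampling density $\bar f$, which leaves the known laws unchanged, such that $w_\theta=f_\theta/\bar f\le B$ for all $\theta$.

The mixture density satisfies (H2) for finite families, and for the three parametric families of the reactor study in [1]. Throughout, $c$ and $C$ are positive constants that do not depend on $d$, $n$ or the spacing $\Delta$ introduced below.

**First level.** Set
$$
\phi_k^\theta(x)=\frac{l_k(x,\cdot)-\mathbb E_\theta\, l_k(X_k,\cdot)}{\mathrm{HSIC}_\theta(X_k,X_k)^{1/4}},\qquad
\beta_k(\theta)=\mathbb E_\theta\big[\phi_k^\theta(X_k)\otimes l(Y,\cdot)\big].
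$$
We call $u_k(\theta)=\|\beta_k(\theta)\|$ the *score* of $X_k$. The index $\mathrm R^2_{\mathrm{HSIC},k}$ equals $u_k^2/\mathrm{HSIC}_\theta(Y,Y)^{1/2}$. The ranking $\mathcal R(\theta)$ is therefore the order of the scores, with ties broken by label.

**Second level.** Let $\mathrm{Kd}$ be the proportion of pairs of inputs that two rankings order differently. This is the normalized discordance count applied to vectors of ranks, as in [4]. Put $D(\theta,\theta')=\mathrm{Kd}(\mathcal R(\theta),\mathcal R(\theta'))$, and let $\bar D$ be its mean under $\Pi\otimes\Pi$. With the bandwidth rule of [1], the Mallows kernel is $K_D=\exp(-D/\bar D)$.

Let $L(\theta,\theta')=l_{\mathcal D}(\theta_1,\theta_1')$, and let $^\circ$ denote centering in both variables. The second-level index of the law of $X_1$ is
$$
S(\mathcal M)=\mathcal S(D),\qquad \mathcal S(D)=\frac{\langle L^\circ,K_D^\circ\rangle}{\|L^\circ\|\,\|K_D^\circ\|},\tag{1}
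$$
with the inner product of $L^2(\Pi\otimes\Pi)$. This is $\mathrm R^2_{\mathrm{HSIC}}(\mathbb P_{X_1},\mathcal R)$ in the notation of [1].

### 2.2 Class of simulators

A ranking cannot be estimated uniformly unless the scores are spaced. Let $\mathcal N_\theta(t)$ be the number of ordered pairs $(j,k)$, diagonal included, with $|u_j(\theta)-u_k(\theta)|\le t$. We denote by $\mathfrak M(\Delta,\tau)$ the set of simulators such that
$$
\int\mathcal N_\theta(\Delta/d)\,d\Pi(\theta)\le d/\tau,\qquad \bar D\ge\tau,\qquad \|K_D^\circ\|\ge\tau.\tag{2}
$$
The first condition says that a score has, on average, a bounded number of neighbours within $\Delta/d$. It holds for scores evenly spread over an interval of length $2\Delta$. The other two keep the denominators in (1) away from zero. For large $d$, the class is empty unless $\Delta\le C/\sqrt d$ (Appendix A.1).

Let $\mathcal S_\tau$ be the map (1) with $\bar D$ and $\|K_D^\circ\|$ replaced by their maximum with $\tau$. It agrees with $\mathcal S$ on the class. Since the kernels are bounded, it satisfies, for functions with values in $[0,1]$,
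$$
|\mathcal S_\tau(D)-\mathcal S_\tau(D')|\le C\|D-D'\|_{L^1(\Pi\otimes\Pi)}.\tag{3}
$$

### 2.3 Minimax rates

A *procedure* evaluates $\mathcal M$ at no more than $n$ points. Each point may depend on the previous outputs and on auxiliary randomness.

**Proposition 1 (second-level index).** *Assume (H1) and (H2). There are $c_0,\tau_0>0$ such that, for each $\tau\in(0,\tau_0]$, there are $c,C,d_0$ with the following property. If $d\ge d_0$, $0<\Delta\le c_0/\sqrt d$ and $1\le n\le d^2/(\Delta^2\log d)$, then*
$$
c\,r_2\le\inf_{\text{procedures}}\ \sup_{\mathcal M\in\mathfrak M(\Delta,\tau)}\mathbb E\,|\widehat S-S(\mathcal M)|\le C\,r_2,\qquad r_2=\min\Big\{1,\frac1{\Delta\sqrt{n\log d}}\Big\}.
$$
*The upper bound is attained by Algorithm 1, which uses one i.i.d. sample from $\bar f$ and does not depend on $\Delta$.*

Let $\widetilde{\mathcal R}(\theta)$ be the ranking given by the weighted estimators of [1], computed from $n$ i.i.d. runs under $\bar f$. Let $\widetilde D$ be the corresponding distances, and put $\widetilde S=\mathcal S_\tau(\widetilde D)$. This is the estimator of [1] with exact integration over $\Pi$ and denominators truncated at $\tau$.

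**Proposition 2 (rankings and plug-in estimator).** *Under the same conditions, let $r_1=\min\{1,1/(\Delta\sqrt n)\}$.*

*(a) We have*
$$
c\,r_1\le\inf_{\text{procedures}}\ \sup_{\mathcal M\in\mathfrak M(\Delta,\tau)}\mathbb E\int \mathrm{Kd}\big(\widehat{\mathcal R}(\theta),\mathcal R(\theta)\big)\,d\Pi(\theta)\le C\,r_1,
$$
*and $\widetilde{\mathcal R}$ attains the upper bound.*

*(b) The risk $\sup_{\mathcal M\in\mathfrak M(\Delta,\tau)}\mathbb E|\widetilde S-S(\mathcal M)|$ is at most $Cr_1$. It is at least $c$ whenever $n\le c/\Delta^2$.*

**Remark 1.** The vector $(u_k^2)_k$ is far cheaper to estimate. For a given $\theta$, importance sampling gives estimates $\hat u_k$ with $\max_k|\hat u_k-u_k|\le t=C\sqrt{\log(dn)/n}$, with probability at least $1-1/n$. Then $0\le u_k^2-(\hat u_k-t)_+^2\le4tu_k$. Since $\sum u_k^2\le C$, the Euclidean error is at most $Ct$. For $\log d\ll n\ll d/\log d$, this vector is thus consistently estimable, while the ranking-based index is not, uniformly over the class.

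## 3 New estimator for ranking-based GSA2

### 3.1 Issues raised by the plug-in approach

Each score is observed with an error of order $n^{-1/2}$, so closer scores are often misordered. However, $D$ is an average over all pairs of inputs. We can therefore afford a very noisy estimate for each pair, provided that its bias is small. Such an estimate comes from two ingredients.

**A smooth comparison of two scores.** Let $\sigma(z)=\frac3\pi\int_0^z(\sin t/t)^4dt$. This function is odd and entire, and tends to $\pm1$ at $\pm\infty$. For $h>0$, define
$$
\Gamma(H,H')=\sigma\Big(\frac{\sqrt H-\sqrt{H'}}h\Big)\,\sigma\Big(\frac{\sqrt H+\sqrt{H'}}h\Big).
$$
The right side is even in each square root, so $\Gamma$ is entire on $\mathbb C^2$. For $H,H'\ge0$, it approximates the sign of $H-H'$.

**Complex multipliers.** Let $z=2e^{\mathrm iU}$, where $U$ has density $(1+\cos t)/(2\pi)$ on $[-\pi,\pi]$. Then
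$$
\mathbb Ez=1,\qquad \mathbb Ez^r=0\quad(r\ge2).\tag{4}
$$
Multiplying the importance weights by copies of $z$ will remove the bias caused by the nonlinearity of $\Gamma$.

### 3.2 Algorithm with a Monte Carlo single loop

**Algorithm 1.** Set $\nu=n/2$ and $h=C_1/\sqrt{\nu\log d}$, where $C_1\ge1$ is a constant fixed in Appendix A.3.

1. **Build the sample.** Draw $N\sim\mathrm{Poisson}(\nu)$, and return 0 if $N>n$. Otherwise run the simulator at $N$ independent points $\mathbf X^{(i)}\sim\bar f$, and draw independent copies $z_i$ of $z$.

2. **Compute complex first-level measures.** With $w_i=w_\theta(\mathbf X^{(i)})$, and without complex conjugation, set
$$
\widehat H_k(\theta)=\frac1{\nu^2}\sum_{i,i'\le N}z_iz_{i'}w_iw_{i'}\,\big\langle\phi^\theta_k(X_k^{(i)}),\phi^\theta_k(X_k^{(i')})\big\rangle\, l(Y^{(i)},Y^{(i')}).
$$

3. **Estimate the distances.** Let $\widehat D(\theta,\theta')$ be the projection on $[0,1]$ of
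$$
\frac12-\frac1{d(d-1)}\,\mathrm{Re}\sum_{j<k}\Gamma\big(\widehat H_j(\theta),\widehat H_k(\theta)\big)\,\Gamma\big(\widehat H_j(\theta'),\widehat H_k(\theta')\big).
$$

4. **Compute the second-level index.** Return $\widehat S=\mathcal S_\tau(\widehat D)$.

The inner products in Step 2 and the integrals in Step 4 involve only known laws, so they require no run. The algorithm never forms a ranking.

## 4 Analytical example

### 4.1 Construction of the simulators

After a change of variables, the known inputs are uniform on $[0,1)$. For $i=1,2$, choose a Borel set $A_i$ such that $\alpha_i(\theta)=\mathbb P_\theta(X_i\in A_i)$ is not almost surely constant. The construction has three parameters: $y>0$, a small $\eta>0$, and $\epsilon\in[d^{-3/2},\eta]$.

**Blocks.** Put $d_3=\lceil d\sqrt\epsilon\rceil$ and $d_1=d_2=\lfloor(d-q-3-2d_3)/4\rfloor$. Choose disjoint blocks $I_\ell\subset\{q+1,\dots,d-3\}$ of sizes $2d_\ell$, for $\ell=1,2,3$. At most $q+6$ inputs lie outside the blocks, and we call them *idle*. Split each block into two equal halves, marked $m_k=0$ and $m_k=1$. For $k\in I_\ell$, set
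$$
b_k(x)=10\ell\Delta+a_\ell\big(\zeta_k+\delta_\ell\,m_k\mathbf 1_{A_{i_\ell}}(x_{i_\ell})\big),
$$
where $(a_\ell,\delta_\ell,i_\ell)$ equals $(\Delta,y\eta,1)$, $(\Delta,\eta,2)$ and $(\epsilon\Delta,\eta,1)$ for $\ell=1,2,3$ respectively.

The $\zeta_k$ are drawn independently. They are uniform on $[0,1]$ in $I_1\cup I_2$. In $I_3$ they have density $p_v$, for $v\in\{0,1\}$, where
$$
p_0(t)=\frac3{2\pi}\Big(\frac{\sin t}t\Big)^4,\qquad p_1(t)=p_0(t)(1+\cos9t).
$$
The Fourier transform of $p_0$ is supported in $[-4,4]$. Hence $p_1$ is a density, and
$$
\int p_1^2=\frac32\int p_0^2.\tag{5}
$$

**Output.** Let $\xi_k=1$ if $x_k\ge1/2$ and $\xi_k=-1$ otherwise, and write $\xi=(\xi_{q+1},\dots,\xi_{d-2})$. The input $x_{d-1}$ selects the block $\ell=1+\lfloor3x_{d-1}\rfloor$. A *cell* is a value of $(\xi,\ell,\mathbf 1_{A_1}(x_1),\mathbf 1_{A_2}(x_2))$.

Cut $[0,1)$ into $M=n(n+1)d$ equal intervals. For each cell with $\xi_{d-2}=1$, draw an independent uniform permutation of these intervals, and let $T$ be the map that rearranges them by translations. On this cell, with $\Phi$ the normal distribution function, set
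$$
\mathcal M(x)=1\ \text{ if }\ T(x_d)<\Phi\Big(\sum_{k\in I_\ell}b_k(x)\xi_k\Big),\qquad \mathcal M(x)=-1\ \text{ otherwise}.
$$
Extend $\mathcal M$ to the other cells as an odd function of $\xi$. Once the $\zeta_k$ and the permutations are drawn, $\mathcal M$ is deterministic. Whatever their values,
$$
\mathbb E[Y\mid X_1,\dots,X_{d-1}]=\psi\Big(\sum_{k\in I_\ell}b_k\xi_k\Big),\qquad\psi=2\Phi-1.\tag{6}
$$

### 4.2 Computation of the second-level index

When the law of $X_1$ changes, one half of $I_3$ slides past the other. The number of crossings is proportional to $\int p_v^2$, so by (5) it depends on $v$.

**Proposition 3.** *There is $y>0$ such that, for every small enough $\eta$, there are $c,c_0,\tau_0>0$ with the following property. Let $d$ be large and $\Delta\le c_0/\sqrt d$. For each $v$, there is an event $\mathcal E_v$ of probability at least $0.99$ on which $\mathcal M\in\mathfrak M(\Delta,\tau_0)$ and*
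$$
S(\mathcal M)\le S^*-c\epsilon\quad(v=0),\qquad S(\mathcal M)\ge S^*+c\epsilon\quad(v=1).
$$
*Here $S^*$ is a function of $(\zeta_k)_{k\in I_1\cup I_2}$ that does not depend on $v$.*

### 4.3 Comparison of the two cases

**Proposition 4.** *Suppose that $n\epsilon^2\Delta^2\log d\le1$. For any procedure, consider the joint law of its randomness, its runs and $(\zeta_k)_{k\in I_1\cup I_2}$. The laws for $v=0$ and $v=1$ are within $C/d$ in total variation.*

## 5 Conclusion and prospects

In the setting of Section 2, the single-loop design of [1] is minimax optimal in rate among all sequential designs, both for the rankings and for the second-level index. Its weighted estimators are also optimal for the rankings. For the second-level index, bypassing the rankings saves a factor of order $\log d$ in the budget at fixed accuracy, and no further saving is possible.

These results are worst-case statements for large $d$. The constants are not optimized, and we make no claim about numerical performance with few inputs. The simulators of Section 4 are discontinuous and have many interactions, so better budgets may exist under regularity assumptions. The sharp rate when all $d$ laws are uncertain also remains to be found.

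## Appendix A. Proof of the upper bounds

We complexify the Hilbert spaces, and write $[\cdot,\cdot]$ for the bilinear extension of the inner product.

### A.1 Preliminary bounds

**Counting close pairs.** For a finite family of reals, define $\mathcal N(t)$ as in Section 2.2. Cut the line into bins of length $t$, and let $V$ be the sum of the squared bin counts. Then $V\le\mathcal N(t)$, and $\mathcal N(it)\le(2i+1)V$ for integers $i\ge1$ by Cauchy–Schwarz. It follows that
$$
\mathcal N(it)\le3i\,\mathcal N(t),\qquad \mathcal N(t)\le3m\sum_{s=1}^m\mathcal N^{(s)}(t),\tag{7}
$$
where the second bound is for a union of $m$ families with counts $\mathcal N^{(s)}$.

Put $\omega_{jk}(\theta)=(1+|u_j(\theta)-u_k(\theta)|/h)^{-3}$. If $h\ge\Delta/d$, then (2) and (7) give
$$
\int\sum_{j,k}\omega_{jk}\,d\Pi\le\sum_{i\ge1}i^{-3}\int\mathcal N_\theta(ih)\,d\Pi\le Cd^2h/\Delta.\tag{8}
$$

**Orthogonality.** View tensors $V_k$ as Hilbert–Schmidt operators into the RKHS of $l$. We have $\|l(Y,\cdot)\|\le1$, and the $\phi_k^\theta(X_k)$ are independent, centered and bounded. Hence
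$$
\mathbb E_\theta\Big|\sum_k\big[V_k,\phi_k^\theta(X_k)\otimes l(Y,\cdot)\big]\Big|^2\le\mathbb E_\theta\Big\|\sum_kV_k\phi_k^\theta(X_k)\Big\|^2\le C\sum_k\|V_k\|^2.\tag{9}
$$
Taking $V_k=\beta_k$ gives $\sum u_k^2\le C$. At least half of the scores therefore lie in $[0,C/\sqrt d]$, and (7) yields $d^2/4\le3(1+C\sqrt d/\Delta)\,\mathcal N_\theta(\Delta/d)$. With (2), this forces $\Delta\le C/\sqrt d$ for large $d$.

### A.2 Two properties of the estimator

**Exact unbiasedness.** Let $W_i$ be i.i.d. bounded vectors with mean $\beta$, and let $\widehat\beta=\nu^{-1}\sum_{i\le N}z_iW_i$. If $G$ is entire with at most exponential growth, then
$$
\mathbb E\,G(\widehat\beta)=G(\beta).\tag{10}
$$
Indeed, by (4), averaging over the $z_i$ keeps only the Taylor terms of degree at most one in each $z_i$. Thus
$$
\mathbb E[G(\widehat\beta)\mid N]=\sum_r\binom Nr\nu^{-r}G^{(r)}(0)(\beta,\dots,\beta).
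$$
Since $\mathbb E\binom Nr=\nu^r/r!$, we obtain the absolutely convergent Taylor series of $G(\beta)$.

We also have
$$
\mathbb E\,e^{\lambda\|\widehat\beta-\beta\|}\le Ce^{C\lambda^2/\nu}\qquad(0\le\lambda\le\nu).\tag{11}
$$
To see this, bound $\|\widehat\beta-\beta\|$ by $Z+C|N/\nu-1|$, where $Z=\nu^{-1}\|\sum_{i\le N}(z_iW_i-\beta)\|$. Given $N$, the variable $Z$ has mean at most $C\sqrt N/\nu$ and bounded differences $C/\nu$. Hence $\mathbb E[e^{\lambda Z}\mid N]\le\exp(1+C\lambda^2N/\nu^2)$. The Poisson moment generating function and Cauchy–Schwarz give (11).

**Localization.** Let $e_{jk}=1$ if $X_j$ is ranked above $X_k$ under $\theta$, and $e_{jk}=-1$ otherwise. For complex tensors $g_j,g_k$, put $H_j=[\beta_j+g_j,\beta_j+g_j]$, and define $H_k$ likewise. Then
$$
|\Gamma(H_j,H_k)-e_{jk}|\le C\,\omega_{jk}(\theta)\,e^{C(\|g_j\|+\|g_k\|)/h}.\tag{12}
$$

To prove it, choose $\sqrt{H_j}$ with nonnegative real part, and let $s=|\sqrt{H_j}-u_j|$. Since $|\sqrt{H_j}+u_j|\ge\max(u_j,s)$, we have
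$$
s\max(u_j,s)\le|H_j-u_j^2|\le2u_j\|g_j\|+\|g_j\|^2.
$$
This implies $s\le3\|g_j\|$.

Next, $|\sin t/t|\le Ce^{|\mathrm{Im}\,t|}/(1+|t|)$ on $\mathbb C$. For real $x$ and complex $z'$, integration along $[x,x+z']$ gives
$$
|\sigma(x+z')-\mathrm{sign}(x)|\le C(1+|x|)^{-3}e^{C|z'|},
$$
with either sign at $x=0$. Apply this at $x=(u_j-u_k)/h$ and at $x=(u_j+u_k)/h$. Since $u_j+u_k\ge|u_j-u_k|$, we obtain (12).

### A.3 Upper bound in Proposition 1

The error never exceeds 2, so we may assume that $h\le\Delta$. Then $\nu\ge cd/\log d$, and $\nu h\to\infty$ with $d$. The restriction on $n$ gives $h\ge\Delta/d$ and $r_2\ge1/d$. The event $N>n$ has probability at most $e^{-cn}\le1/d$, so it suffices to study the estimator without this cut-off.

Fix $\theta,\theta'$. Let $W_k$ be the pair formed by $w_\theta(\mathbf X)\,\phi^\theta_k(X_k)\otimes l(Y,\cdot)$ and its analogue for $\theta'$, with $\mathbf X\sim\bar f$. It is bounded, and its mean is $\beta_k=(\beta_k(\theta),\beta_k(\theta'))$. Write $W=(W_k)_k$, $\beta=(\beta_k)_k$ and $\widehat\beta=\nu^{-1}\sum_iz_iW^{(i)}$.

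The $(j,k)$ term of Step 3 is $G_{jk}(\widehat\beta)$, for an entire function $G_{jk}$ of the components $j$ and $k$. Put
$$
G=\frac1{d(d-1)}\sum_{j<k}G_{jk},\qquad \omega_{jk}=\omega_{jk}(\theta)+\omega_{jk}(\theta'),\qquad\Omega_j=\sum_k\omega_{jk},\qquad\Omega=\sum_j\Omega_j.
$$
By (12),
$$
|G_{jk}(\beta+g)-e_{jk}(\theta)e_{jk}(\theta')|\le C\omega_{jk}e^{C(\|g_j\|+\|g_k\|)/h}.\tag{13}
$$
By Cauchy's inequalities on balls of radius $h$, the first and second derivatives of $G_{jk}$ at $\beta+g$ obey the same bound, multiplied by $C/h$ and $C/h^2$ respectively.

**Bias.** By (10), and by (13) with $g=0$,
$$
\big|\mathbb EG(\widehat\beta)-(\tfrac12-D(\theta,\theta'))\big|\le C\Omega/d^2.
$$

**Variance.** The Poincaré inequality for Poisson processes [17, Theorem 18.7] bounds the variance of a square-integrable functional by its expected squared increment when one point is added, integrated against the intensity. Here it reads
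$$
\mathrm{Var}\,G(\widehat\beta)\le\nu\,\mathbb E\big|G(\widehat\beta+zW/\nu)-G(\widehat\beta)\big|^2,
$$
with $(z,W)$ independent of $\widehat\beta$. Let $E_{jk}$ be the exponential factor in (13) at $g=\widehat\beta-\beta$. By (11), $\mathbb EE_{jk}^2\le Ce^{C/(\nu h^2)}$. We fix $C_1$ so that this is at most $Cd^{1/10}$.

Since $\|zW_k/\nu\|\le C/\nu\le Ch$, the increment equals $(z/\nu)\sum_j[V_j,W_j]+R$. Here $V_j$ is the partial gradient of $G$ at $\widehat\beta$, and
$$
\|V_j\|\le\frac C{hd^2}\sum_k\omega_{jk}E_{jk},\qquad|R|\le\frac C{(\nu h)^2d^2}\sum_{j,k}\omega_{jk}E_{jk}.
$$
Condition on $\widehat\beta$, and apply (9) under $\theta$ and under $\theta'$, using $w_\theta^2\bar f\le Bf_\theta$. Minkowski's inequality then gives
$$
\mathrm{Var}\,G(\widehat\beta)\le\frac{Cd^{1/10}}{d^4}\Big(\frac1{\nu h^2}\sum_j\Omega_j^2+\frac{\Omega^2}{\nu^3h^4}\Big).
$$

Let $m$ be the largest number of scores, under $\theta$ or under $\theta'$, in an interval of length $h$. Then $\Omega_j\le Cm$ and $m^2\le8\Omega$. The diagonal terms give $\Omega\ge d$. Hence
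$$
\sum_j\Omega_j^2\le C\Omega^{3/2}\le C\Omega^2/\sqrt d.
$$
Moreover $1/(\nu h^2)\le\log d$ and $1/(\nu^3h^4)\le C(\log d)^3/d$. The variance is therefore at most $C\Omega^2/d^4$.

We conclude that $\mathbb E|\widehat D(\theta,\theta')-D(\theta,\theta')|\le C\Omega/d^2$. Integrating with (8) and applying (3) gives $\mathbb E|\widehat S-S|\le Ch/\Delta\le Cr_2$. ∎

### A.4 Upper bounds in Proposition 2

The weighted estimator of $\mathrm{HSIC}(X_k,Y)$ in [1] equals $\|\hat\mu_{X_kY}-\hat\mu_{X_k}\otimes\hat\mu_Y\|^2$, where the $\hat\mu$ are weighted empirical means of the features. The same holds for $\mathrm{HSIC}(X_k,X_k)$. These are averages of bounded independent vectors, so their errors have third moments at most $Cn^{-3/2}$.

By (H1), the score is a Lipschitz function of these means in a ball of fixed radius around their true values. The estimated score therefore satisfies $\mathbb P(|\tilde u_k-u_k|\ge t)\le C(t\sqrt n)^{-3}$ for bounded $t>0$. A pair is thus misordered with probability at most $C\omega_{jk}(\theta)$, where now $h=n^{-1/2}\ge\Delta/d$. The upper bound in (a) follows from (8). The one in (b) follows from the triangle inequality for $\mathrm{Kd}$ and (3). ∎

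## Appendix B. Proof of Proposition 3

**Choice of $y$.** Let $\rho_i(\theta,\theta')=|\alpha_i(\theta)-\alpha_i(\theta')|$. The map $\mathcal S$ is invariant under positive scaling. It is smooth for the supremum norm wherever $\bar D>0$ and $K_D^\circ\neq0$, in particular at $\rho_1$ and at each $y\rho_1+\rho_2$ with $y\ge0$.

With characteristic kernels, the HSIC of two variables vanishes if and only if they are independent [18]. The Laplace kernel on $\mathbb R$ is characteristic. Hence $\mathcal S(\rho_2)=0$ and $\mathcal S(\rho_1)>0$. The function $y\mapsto\mathcal S(y\rho_1+\rho_2)$ thus starts at 0 and has a positive limit at infinity. We fix $y>0$ at which its derivative $\gamma$ is positive.

Below, $\eta\le1/10$ and $y\eta\le1$. The constants in $O(\cdot)$ are uniform in $\theta,\theta'$ and do not depend on $\eta$ or $\epsilon$.

**The event $\mathcal E_v$.** Write $\bar b_k=\max_x|b_k(x)|$. Call $k\in I_3$ an *outlier* if $|\zeta_k|>1/\epsilon$. Let $F_\ell$ be the distribution function of the difference of two independent $\zeta$'s of block $\ell$. We define $\mathcal E_v$ by four conditions.

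1. $\sum_k\bar b_k^2\le Cd\Delta^2$.
2. There are at most $Cd_3\epsilon^3$ outliers.
3. In each of the six halves, at most $Cd$ ordered pairs satisfy $a_\ell|\zeta_j-\zeta_k|\le\Delta/d$.
4. In each block, the empirical distribution function of the differences $\zeta_j-\zeta_k$, with $m_j=0$ and $m_k=1$, is uniformly within $\eta^2$ of $F_\ell$.

The first three follow from Markov's inequality. Indeed, $p_v(t)\le C(1+|t|)^{-4}$, and the expected count in condition 3 is at most $d_\ell+Cd_\ell^2\Delta/(da_\ell)\le Cd$. The fourth follows from the Glivenko–Cantelli theorem, since $d_\ell\ge d^{1/4}$. Thus $\mathbb P(\mathcal E_v)\ge0.99$ for suitable $C$ and large $d$. We choose $c_0$ so that condition 1 implies $\sum\bar b_k^2\le2\eta$, and we work on $\mathcal E_v$.

**Scores.** For an idle input, $\mathbb E_\theta[Y\mid X_k]=0$, by (6) or by oddness in $\xi$. Its score is zero. For a block input, $\mathbb E_\theta[Y\mid X_k]=\chi_k\xi_k$, with $\chi_k=\mathbb E_\theta[Y\xi_k]$. As $Y$ is binary, $u_k=r_0|\chi_k|$. The constant $r_0$ does not depend on $k$ or $\theta$, and it is positive because the kernels are characteristic.

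Fix a block and a value $b$ of its coefficient vector. Let $U$ be uniform on $[-1,1]$ and independent of $\xi$. Conditioning on the other signs gives
$$
\mathbb E[\xi_k\psi(b\cdot\xi)]=b_k\,\mathbb E\,\psi'\Big(\sum_{i\ne k}b_i\xi_i+Ub_k\Big),
$$
$$
\mathbb E[(\xi_j-\xi_k)\psi(b\cdot\xi)]=(b_j-b_k)\,\mathbb E\,\psi'\Big(\sum_{i\ne j,k}b_i\xi_i+U(b_j-b_k)\Big).
$$
With $\kappa=\sqrt{2/\pi}$, we have $1-s^2/2\le\psi'(s)/\kappa\le1$. Both expectations of $\psi'$ therefore lie in $[\kappa(1-\eta),\kappa]$.

The block is selected with probability $1/3$, and $b$ takes two values, with probabilities $1-\alpha_{i_\ell}$ and $\alpha_{i_\ell}$. Averaging over them has two consequences.

First, if $k\in I_\ell$ is not an outlier, then $3\chi_k/(\kappa\Delta)\in[0.9(10\ell-1),\,10\ell+2]$. These three intervals are positive and disjoint.

Second, for $j,k\in I_\ell$,
$$
\chi_j-\chi_k=\frac\kappa3\lambda a_\ell\big(\zeta_j-\zeta_k+\tilde\alpha\,\delta_\ell(m_j-m_k)\big),\tag{14}
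$$
where $\lambda\in[1-\eta,1]$ and $|\tilde\alpha-\alpha_{i_\ell}(\theta)|\le\eta$. Both $\lambda$ and $\tilde\alpha$ may depend on the pair and on $\theta$.

**Spacing.** By (14), condition 3 and (7), the family $(r_0\chi_k)$ over each half satisfies $\mathcal N(\Delta/d)\le Cd$. The scores form a subfamily of the union of these six families, their opposites, and at most $q+6$ zeros. Hence $\mathcal N_\theta(\Delta/d)\le Cd$ for every $\theta$, by (7).

**Distances.** Let $Q_\ell$ count the pairs in $I_\ell$ for which the order of $\chi_j,\chi_k$ differs under $\theta$ and $\theta'$. By (14), pairs within one half never count. A pair with $m_j=0$ and $m_k=1$ counts if $\zeta_j-\zeta_k$ lies between $\delta_\ell\alpha_{i_\ell}(\theta)$ and $\delta_\ell\alpha_{i_\ell}(\theta')$, up to an error $\delta_\ell\eta$ at each endpoint. The density $F_\ell'$ is bounded and Lipschitz, so condition 4 gives
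$$
Q_\ell=d_\ell^2\big(\delta_\ell F_\ell'(0)\,\rho_{i_\ell}+O(\eta^2)\big),\qquad F_1'(0)=F_2'(0)=1,\quad F_3'(0)=\int p_v^2.
$$

Apart from pairs that contain an outlier, $Q_1+Q_2+Q_3$ counts exactly the discordant pairs of the two rankings. The number of pairs with an outlier is $O(dd_3\epsilon^3)=O(d_3^2\eta^2)$. Dividing by $d_1^2\eta$, we find that $D$ is a positive multiple of
$$
D_0+t\Big(\rho_1\int p_v^2+O(\eta)\Big),
$$
where
$$
t=\frac{d_3^2}{d_1^2}\asymp\epsilon,\qquad D_0=\frac{Q_1+Q_2}{d_1^2\eta}=y\rho_1+\rho_2+O(\eta).
$$
The function $D_0$ depends only on $(\zeta_k)_{k\in I_1\cup I_2}$.

For small $\eta$, this shows that $\bar D\ge c\eta$ and $\|K_D^\circ\|\ge c$. Together with the spacing bound, it gives $\mathcal M\in\mathfrak M(\Delta,\tau_0)$ for some $\tau_0>0$. Finally, $t=O(\eta)$, so Taylor's formula yields
$$
S(\mathcal M)=\mathcal S(D_0)+t\Big(\gamma\int p_v^2+O(\eta)\Big).
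$$
By (5), the claim holds for small $\eta$ with $S^*=\mathcal S(D_0)+\frac54t\gamma\int p_0^2$. We set $S^*=0$ where this expression is undefined. ∎

## Appendix C. Proof of Proposition 4

**Reduction to Gaussian noise.** By oddness, we may assume that all runs have $\xi_{d-2}=1$. Consider the following *ideal model*. The first run in a given cell and a given interval of $x_d$ returns the sign of $\sum_{k\in I_\ell}b_k\xi_k+Z$, with a fresh $Z\sim N(0,1)$. Later runs in the same cell and interval repeat the answer.

We couple it with the true model. At a first visit, take as image of the visited interval the one that contains the uniform variable $\Phi(-Z)$. If that image is already used, draw one uniformly among the unused ones. This produces uniform permutations. The two models agree on the whole visited interval, unless the proposed image is already used or contains the threshold. This has probability at most $(n+1)/M$. Over $n$ runs, the models therefore differ with probability at most $1/d$.

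**Changing one density.** In the ideal model, replace $p_0$ by $p_1$ for one $k\in I_3$ at a time, and reveal all the other $\zeta_j$. Each new answer is then a known function of $a_3\zeta_k+\xi_kZ$. The sign $\xi_k$ is chosen before $Z$ is drawn, so the successive variables $\xi_kZ$ are i.i.d. standard normal.

Whatever the design, the runs can thus be simulated from $n$ independent $N(a_3\zeta_k,1)$ variables. By sufficiency, they can be simulated from one $N(\zeta_k,s^2)$ variable, where $s^2=1/(na_3^2)\ge\log d$.

One replacement therefore changes the law by at most $\frac12\|g\|_1$, where $g$ is the convolution of $p_1-p_0$ with the $N(0,s^2)$ density. The Fourier transform of $p_1-p_0$ is continuously differentiable and supported in $\{5\le|\omega|\le13\}$. By Cauchy–Schwarz and Plancherel's identity,
$$
\|g\|_1\le C\big(\|\hat g\|_2+\|\hat g'\|_2\big)\le C(1+s^2)e^{-25s^2/2}\le Cd^{-2}.
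$$
There are at most $d$ replacements, which proves the result. ∎

## Appendix D. Proof of the lower bounds

Fix $\eta$ small enough for Proposition 3. In each case below, $\epsilon\ge\eta/d\ge d^{-3/2}$ for large $d$.

**Proposition 1.** Take $\epsilon=\eta r_2$, so that Proposition 4 applies. Given an estimator $\widehat S$, decide that $v=1$ when $\widehat S>S^*$. For large $d$, the two error probabilities of this test sum to at least $0.9$. For some $v$, the test therefore errs and $\mathcal E_v$ holds with probability at least $0.44$. On this event, $\mathcal M\in\mathfrak M(\Delta,\tau_0)$ and $|\widehat S-S(\mathcal M)|\ge c\epsilon$. The worst-case risk is at least $0.44\,c\,\epsilon$. ∎

**Proposition 2(a).** Take $v=0$ and $\epsilon=\eta r_1$, so that $a_3\sqrt n\le\eta$. Let $j,k$ lie in the same half of $I_3$. In the ideal model, exchanging $\zeta_j$ and $\zeta_k$ shifts the mean of each Gaussian variable by at most $2a_3|\zeta_j-\zeta_k|$. By the chain rule for relative entropy and Pinsker's inequality, the law of the runs changes by at most $\eta|\zeta_j-\zeta_k|$ in total variation.

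The two arrangements are equally likely. Any guess of the order of $\zeta_j,\zeta_k$ is thus wrong with probability at least $1/2-C\eta-1/d$ in the true model. On $\mathcal E_0$, if neither input is an outlier, (14) shows that this order is their order in every $\mathcal R(\theta)$.

For small $\eta$, it follows that with probability at least $1/4$ the event $\mathcal E_0$ holds and the pair is misordered. There are $d_3(d_3-1)\ge cd^2\epsilon$ such pairs, so the worst-case risk is at least $c\epsilon$. ∎

**Proposition 2(b).** Take $\epsilon=\eta$. Draw the two cases with the same $(\zeta_k)_{k\in I_1\cup I_2}$, and fix an outcome in $\mathcal E_0\cap\mathcal E_1$. This gives two simulators of the class whose indices differ by a positive constant.

Let $\mathcal F$ denote the sampled values of $(X_1,\dots,X_q,Y)$. Its law is the same for both simulators, since $Y$ is a fair sign independent of $X_1,\dots,X_q$. Call *null* the law under which the other inputs are independent of $\mathcal F$.

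For a set $J$ of four block inputs, (6) gives $|\mathbb E[Y\mid X_1,\dots,X_q,X_J]|\le\sum_{k\in J}\bar b_k$. We bound the relative entropy of one run by its $\chi^2$ divergence and apply Pinsker's inequality. The joint law of $\mathcal F$ and the sampled values of $X_J$ is then within $\sqrt n\sum_{k\in J}\bar b_k$ of the null law.

Fix $\theta,\theta'$. Let $g_{jk}$ indicate that $\widetilde{\mathcal R}(\theta)$ and $\widetilde{\mathcal R}(\theta')$ disagree on the pair $\{j,k\}$. It depends only on $\mathcal F$ and the sampled values of $X_j,X_k$. Let $g^*_{jk}$ be its conditional expectation given $\mathcal F$ under the null law, and let $D^*$ be the average of the $g^*_{jk}$.

For two disjoint pairs of block inputs, the product $(g_{jk}-g^*_{jk})(g_{j'k'}-g^*_{j'k'})$ has null expectation zero. Its true expectation is therefore at most $2\sqrt n(\bar b_j+\bar b_k+\bar b_{j'}+\bar b_{k'})$. The remaining couples of pairs form a proportion $O(1/d)$. By condition 1 of Appendix B, $d^{-1}\sum\bar b_k\le C\Delta$. Hence, for both simulators,
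$$
\mathbb E\,|\widetilde D(\theta,\theta')-D^*(\theta,\theta')|^2\le C(\Delta\sqrt n+1/d).
$$

The function $D^*$ has the same law for both simulators. By (3), the two expectations of $\widetilde S$ differ by at most $C(\Delta\sqrt n+1/d)^{1/2}$. For $n\le c/\Delta^2$ and large $d$, this is less than half the gap between the two indices. The risk is then bounded below by a positive constant for one of the two simulators. ∎
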